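\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cond}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\gaus}{\mathcal{N}}
\newcommand{\wish}{\mathcal{W}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
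\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{SQ Lower Bounds for Non-Gaussian Component Analysis\\ via Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Statistical Query (SQ) complexity of Non-Gaussian Component Analysis (NGCA). Diakonikolas, Kane, Ren and Sun proved that NGCA is SQ-hard whenever the hidden distribution approximately matches the low-degree moments of the Gaussian, even if it has no density. Their proof expands a query in Hermite tensors, estimates four ranges of degrees separately, and needs a further argument because the expansion may not converge. We give a short proof that uses no expansion of the query. By rotation invariance, the $p$-th moment of a query's expectation depends only on the Gram matrix of $p$ samples. The Gaussian coordinates add an independent Wishart matrix to this Gram matrix, and the resulting smoothness lets one application of Taylor's theorem finish the argument. We recover the full theorem, including hidden subspaces, approximate moment matching, growing parameters and the explicit constant, with slightly better bounds.
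\end{abstract}

\section{Introduction}\label{sec:intro}

In Non-Gaussian Component Analysis (NGCA), introduced in~\cite{BKSSM06}, one looks for a low-dimensional subspace along which otherwise Gaussian data fails to be Gaussian. Hard instances of many learning problems take this form, so lower bounds for NGCA are widely used. This paper concerns the general lower bound for NGCA in the Statistical Query (SQ) model. We first recall the model and the problem.

\paragraph{SQ Model}
In this model, due to Kearns~\cite{Kea98}, an algorithm sees approximate expectations in place of samples.

\begin{definition}[SQ Model]
An \emph{SQ algorithm} accesses a distribution $D$ on $\R^n$ by submitting Borel functions $f:\R^n\to[-1,1]$, called \emph{queries}. A query of \emph{tolerance} $\tau>0$ may be answered by any number within $\tau$ of $\E_{\bx\sim D}[f(\bx)]$. The algorithm may be adaptive and randomized.
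\end{definition}

Write $\gaus_n$ for the standard Gaussian on $\R^n$. Let $\bO_{n,m}$ be the set of $n\times m$ matrices with orthonormal columns, and let $U(\bO_{n,m})$ be the uniform distribution on it.

\begin{definition}[Hidden-Subspace Distribution]
Given a distribution $A$ on $\R^m$ and $\bV\in\bO_{n,m}$, let $\p^A_\bV$ be the law of $\bV\by+(\bI_n-\bV\bV^\intercal)\bz$, where $\by\sim A$ and $\bz\sim\gaus_n$ are independent.
\end{definition}

\begin{definition}[Hypothesis Testing Version of NGCA]\label{def:ngca}
Fix $n>m\ge1$ and a distribution $A$ on $\R^m$. The task is to decide, from access to $D$, between $H_0$: $D=\gaus_n$, and $H_1$: $D=\p^A_\bV$ for a hidden $\bV\sim U(\bO_{n,m})$.
\end{definition}

The source of hardness is the following property of $A$.

\begin{cond}[$(d,\nu)$-Moment Matching]\label{cond:moments}
Every polynomial $q:\R^m\to\R$ of degree at most $d$ is $A$-integrable and satisfies
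$|\E_A[q]-\E_{\gaus_m}[q]|\le\nu\,\E_{\gaus_m}[q^2]^{1/2}$.
\end{cond}

Diakonikolas, Kane and Stewart~\cite{DKS17} derived an SQ lower bound from moment matching, using the statistical dimension of~\cite{FGRVX17}. Their bound degrades with the chi-squared divergence of $A$ from the Gaussian, and it says nothing when $A$ is discrete. Diakonikolas, Kane, Ren and Sun~\cite{DKRS23} then showed that Condition~\ref{cond:moments} suffices by itself.

The proof in~\cite{DKRS23} is long. It expands the query in Hermite tensors, proves several bounds on the norms of these tensors, and bounds the moments of a random projection of an arbitrary tensor. These estimates are combined differently in four ranges of degrees. Since the series need not converge under $\p^A_\bV$, its tail requires a separate chi-squared computation. The later SQ work we know of either invokes the theorem as a black box (e.g.,~\cite{DGKL26,DIKM26}) or extends it by the same method~\cite{DIKR25}. We show that all of these steps can be avoided.

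\subsection{Our Results}

Our contribution is a short proof of the main theorem of~\cite{DKRS23}, in the following form.

\begin{theorem}[Main SQ Lower Bound]\label{thm:main}
Let $\lambda\in(0,1)$ and $0<c<(1-\lambda)/4$, and let $n$ exceed a constant that depends only on $c$. Let $m,d\le n^\lambda$ be positive integers with $d$ even, let $\nu\ge0$, and let $A$ be a distribution on $\R^m$ satisfying Condition~\ref{cond:moments}. An SQ algorithm that solves the problem of Definition~\ref{def:ngca} with probability at least $2/3$ must make either
\begin{itemize}
\item[(i)] a query of tolerance less than
$\displaystyle \tau=\frac{\Gamma((m+d)/2)}{\Gamma(m/2)}\,n^{-((1-\lambda)/4-c)d}+\nu$, or
\item[(ii)] more than $2^{n^c}$ queries.
\end{itemize}
\end{theorem}

This implies Theorem~1.5 of~\cite{DKRS23}, which assumes $m,d\le n^\lambda/\log n$ and gives tolerance $O_{m,d}(n^{-((1-\lambda)/4-c)d})+(1+o(1))\nu$ or $2^{n^{\Omega(c)}}$ queries. The ratio of Gamma functions is the explicit constant in their Proposition~3.1. Theorem~\ref{thm:main} can therefore be substituted in their applications to list-decodable mean estimation, anti-concentration detection and learning periodic functions.

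The tail bound behind the theorem (Proposition~\ref{prp:tail}) also allows larger hidden subspaces. For fixed $d$ it gives tolerance $\nu+o(1)$ against $2^{n^{\Omega(\epsilon)}}$ queries whenever $m\le n^{1/2-\epsilon}$. The explicit bound of~\cite{DKRS23} becomes vacuous at $m=n^{1/3}$.

\subsection{Technical Overview}

It suffices to show that, for a fixed query $f$, the difference $\E_{\p^A_\bV}[f]-\E_{\gaus_n}[f]$ is small for all but a tiny fraction of $\bV$. We do this by bounding a $p$-th moment over $\bV$, with $p$ of order $n^c$.

The $p$-th power of an expectation is an expectation over $p$ independent samples. Averaging over $\bV$ applies one random rotation to all of these samples, so only their Gram matrix matters. This matrix is $\bY^\intercal\bY+\bW$, where the columns $\by_1,\dots,\by_p$ of $\bY$ are the hidden components and $\bW$ is an independent Wishart matrix. After averaging over $\bW$, we are left with a bounded function $\phi$ of the inner products $\langle\by_a,\by_b\rangle$, integrated against $(A-\gaus_m)^{\otimes p}$.

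The key point is that $\phi$ is smooth, however irregular $f$ may be. The entries of $\bW$ fluctuate on the scale $\sqrt n$, so each derivative of $\phi$ gains a factor of about $n^{-1/2}$. Hence $\phi$ is well approximated by its Taylor polynomial when every $\by_i$ has norm at most $B\approx n^{1/4}$. We restrict $A-\gaus_m$ to the ball of radius $B$. In units of $B$, \emph{every} moment of the restricted measure has size about $B^{-d}$ or less. So each Taylor monomial gains a factor $B^{-d}$ from each of the $p$ variables, which gives the tolerance $n^{-d/4}$. Approximate moment matching is reduced to exact matching at the start, at an additive cost of $\nu$.

\paragraph{Relation to Prior Techniques}
From~\cite{DKRS23} we keep the reduction to a tail bound for one query, the use of high moments over $\bV$, and the truncation at radius about $n^{1/4}$. The case $p=1$ of the Gram matrix decomposition appears in the proof of their Lemma~3.11, where it controls the tail of the Hermite series. Reading a $p$-th moment as a $p$-sample quantity is central to~\cite{BBHLS21}. Passing from rotation invariance to Gram matrices and Wishart densities is a known route to sample complexity lower bounds; see Eldan~\cite{Eld15}. Putting one derivative on each factor of a convolution is classical~\cite[Section~1.3]{Hor83}. So is the combination of smoothing, Taylor expansion and moment matching, which goes back to Lindeberg and was applied to NGCA in~\cite{DKLP25} for polynomial threshold tests. What is new here, to our knowledge, is the use of the Wishart summand to smooth an arbitrary statistical query.

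\section{Preliminaries}

We write $\|\by\|$ for the Euclidean norm and $\|q\|_2=\E_{\gaus_m}[q^2]^{1/2}$. The norm $\|\cdot\|_1$ is the $L^1$ norm for Lebesgue measure. For a signed measure $\mu$, we write $|\mu|$ for its variation measure.

Let $\Sym_p$ be the space of real symmetric $p\times p$ matrices. Its coordinates are the entries $\bM_\alpha$ with $\alpha=(a,b)$ and $a\le b$; there are at most $p^2$ of them. The corresponding partial derivatives are denoted by $\partial_\alpha$.

\paragraph{Basics of Wishart Matrices}
The \emph{Wishart distribution} $\wish_p(\ell)$ is the law of $\bZ^\intercal\bZ$, where $\bZ\in\R^{\ell\times p}$ has independent standard Gaussian entries. (For $\ell=0$ this is the zero matrix.) Splitting the rows of $\bZ$ shows that independent samples from $\wish_p(\ell)$ and $\wish_p(\ell')$ sum to a sample from $\wish_p(\ell+\ell')$. We use the following textbook formula.

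\begin{fact}[{\cite[Theorem~3.2.1]{Mui82}}]\label{fct:wishart}
For $\ell\ge p$, the distribution $\wish_p(\ell)$ has a density on $\Sym_p$. It is proportional to $\det(\bG)^{(\ell-p-1)/2}e^{-\mathrm{tr}(\bG)/2}$ for positive definite $\bG$, and is zero elsewhere.
\end{fact}

The distribution $\wish_1(r)$ is $\chi^2_r$, with density proportional to $t^{r/2-1}e^{-t/2}$ for $t>0$. If $\xi\sim\chi^2_r$, then $\E[\xi^k]=r(r+2)\cdots(r+2k-2)$ for integers $k\ge1$. If $r>4$, then also $\E[\xi^{-1}]=\frac1{r-2}$ and $\E[\xi^{-2}]=\frac1{(r-2)(r-4)}$.

\section{SQ-Hardness of NGCA: Proof of Theorem~\ref{thm:main}}

The theorem follows from a tail bound for a single query.

\begin{proposition}\label{prp:tail}
Let $n>m\ge1$, let $d,p\ge2$ be even, and let $A$ satisfy Condition~\ref{cond:moments}. Put
\[
\delta=\frac{32\,p^3(m+d)^2\,d\ln n}{n}\;.
\]
Then every Borel function $f:\R^n\to[-1,1]$ satisfies
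\[
\pr_{\bV\sim U(\bO_{n,m})}\Big[\,\big|\E_{\p^A_\bV}[f]-\E_{\gaus_n}[f]\big|\ge 42\,\delta^{d/4}+\nu\Big]\le2^{-p}\;.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p=2\lceil n^c\rceil\le4n^c$. We first check that $42\delta^{d/4}+\nu\le\tau$. Let $s=d/2$. For $1\le i\le s$ we have $6(m/2+i-1)\ge m+2i\ge(m+d)i/s$. Since $s!\ge(s/e)^s$,
\[
\gamma:=\frac{\Gamma((m+d)/2)}{\Gamma(m/2)}=\prod_{i=1}^{s}\Big(\frac m2+i-1\Big)\ge\Big(\frac{m+d}{6e}\Big)^{d/2}.
\]
As $2\le d\le n^\lambda$, this gives $42\delta^{d/4}\le\gamma\,(Cn^{3c+\lambda-1}\ln n)^{d/4}$ for a universal constant $C$. The right side is at most $\tau-\nu$ once $n^c\ge C\ln n$.

Now suppose that an algorithm makes at most $2^{n^c}$ queries, each of tolerance at least $\tau$. Let the oracle answer $\E_{\gaus_n}[f]$ whenever this is a valid answer, and $\E_D[f]$ otherwise. Fix the algorithm's random bits. The queries it makes under $H_0$ are then fixed. By Proposition~\ref{prp:tail} and a union bound, they all receive the same answers under $H_1$, except with probability $2^{n^c-p}\le2^{-n^c}$ over $\bV$. When they do, the two runs coincide. So the probabilities of outputting $H_0$ under the two hypotheses differ by at most $2^{-n^c}<1/3$, and the algorithm cannot succeed with probability $2/3$.
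\end{proof}

\subsection{Moment Analysis using Gram Matrices}

We need three lemmas. The first replaces $A-\gaus_m$ by a signed measure on a ball, against which products of inner products have small integrals.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $A$ satisfy Condition~\ref{cond:moments} with $d$ even and $\nu\le2$. Let $B>0$ and $\eta=6(m+d)^{d/2}B^{-d}$. There is a signed measure $\sigma$ supported on $\{\by\in\R^m:\|\by\|\le B\}$, with $|\sigma|(\R^m)\le6$, such that:
\begin{itemize}
\item[(a)] $\big|\E_A[F]-\E_{\gaus_m}[F]-\int F\,d\sigma\big|\le\eta+\nu$ for every Borel $F:\R^m\to[-1,1]$.
\item[(b)] $\big|\int Q\,d\sigma^{\otimes p}\big|\le B^{2j}\eta^p$ whenever $Q(\by_1,\dots,\by_p)$ is a product of $j\ge0$ inner products $\langle\by_a,\by_b\rangle$. Repeated factors and $a=b$ are allowed.
\end{itemize}
\end{lemma}

\begin{proof}
On polynomials of degree at most $d$, with the norm $\|\cdot\|_2$, the linear functional $q\mapsto\E_A[q]-\E_{\gaus_m}[q]$ has norm at most $\nu$. It therefore equals $q\mapsto\E_{\gaus_m}[hq]$ for some polynomial $h$ with $\|h\|_2\le\nu$. Thus the signed measure
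\[
\mu=A-(1+h)\,\gaus_m
\]
integrates every polynomial of degree at most $d$ to zero. If such a polynomial $q$ is nonnegative, then
\[
\int q\,d|\mu|\le\E_A[q]+\E_{\gaus_m}[|1+h|\,q]\le2\,\E_{\gaus_m}[|1+h|\,q]\le6\|q\|_2\;.
\]
Apply this to $q=1$ and to $q=\|\by\|^d$. In the second case $\|q\|_2^2=m(m+2)\cdots(m+2d-2)\le(m+d)^d$ by the AM--GM inequality. We obtain
\begin{equation}\label{eq:mu}
|\mu|(\R^m)\le6\qquad\text{and}\qquad\int(\|\by\|/B)^d\,d|\mu|\le\eta\;.
\end{equation}
Write $\mu=\sigma+\rho$, where $\sigma$ and $\rho$ are the restrictions of $\mu$ to $\|\by\|\le B$ and to $\|\by\|>B$.

The quantity in (a) equals $|\int F\,d\rho+\E_{\gaus_m}[hF]|$. This is at most $|\rho|(\R^m)+\|h\|_2\le\eta+\nu$ by~\eqref{eq:mu}.

For (b), note that $Q$ is homogeneous in each $\by_i$, say of degree $k_i$, with $\sum_ik_i=2j$ and $|Q|\le\prod_i\|\by_i\|^{k_i}$. Set $\sigma_i=-\rho$ if $k_i\le d$, and $\sigma_i=\sigma$ if $k_i>d$. In both cases $\sigma_i$ has the same moments of degree $k_i$ as $\sigma$, and $(\|\by\|/B)^{k_i}\le(\|\by\|/B)^d$ on the support of $\sigma_i$. Hence, by~\eqref{eq:mu},
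\[
\Big|\int Q\,d\sigma^{\otimes p}\Big|=\Big|\int Q\,d\sigma_1\cdots d\sigma_p\Big|\le\prod_{i=1}^p\int\|\by\|^{k_i}\,d|\sigma_i|\le\prod_{i=1}^p\big(B^{k_i}\eta\big)=B^{2j}\eta^p\;.\qedhere
\]
\end{proof}

For a query $f$, define
\[
F_\bV(\by)=\E_{\bz\sim\gaus_n}\big[f(\bV\by+(\bI_n-\bV\bV^\intercal)\bz)\big]\in[-1,1]\;.
\]
Then $\E_{\p^A_\bV}[f]=\E_A[F_\bV]$ and $\E_{\gaus_n}[f]=\E_{\gaus_m}[F_\bV]$. The second lemma averages out $\bV$.

\begin{lemma}[Gram Matrix Representation]\label{lem:gram}
Let $f:\R^n\to[-1,1]$ be Borel and let $p\le n$. There is a Borel function $\Phi:\Sym_p\to[-1,1]$ such that, for every $\bY=(\by_1,\dots,\by_p)\in\R^{m\times p}$,
\[
\E_{\bV\sim U(\bO_{n,m})}\Big[\prod_{i=1}^pF_\bV(\by_i)\Big]=\E_{\bW\sim\wish_p(n-m)}\big[\Phi(\bY^\intercal\bY+\bW)\big]\;.
\]
\end{lemma}

\begin{proof}
Let $\bR$ be a Haar-random $n\times n$ orthogonal matrix. For $\bX=(\bx_1,\dots,\bx_p)\in\R^{n\times p}$, put $\bar f(\bX)=\E_\bR[\prod_if(\bR\bx_i)]$. Two tuples of vectors with the same Gram matrix differ by an orthogonal map, so $\bar f(\bX)=\Phi(\bX^\intercal\bX)$ for some $\Phi$. Explicitly, for positive semidefinite $\bG$, let $\Phi(\bG)$ be the value of $\bar f$ at $\bG^{1/2}$ padded with zero rows, and let $\Phi=0$ elsewhere. This function is Borel.

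Take $\bV$ to be the first $m$ columns of $\bR$. Then $F_\bV(\by)=\E_{\bz\sim\gaus_{n-m}}[f(\bR\binom{\by}{\bz})]$. Use an independent $\bz_i$ for each factor, and let $\bZ=(\bz_1,\dots,\bz_p)$. The left side of the claimed identity becomes $\E_\bZ[\bar f\binom{\bY}{\bZ}]=\E_\bZ[\Phi(\bY^\intercal\bY+\bZ^\intercal\bZ)]$.
\end{proof}

The third lemma shows that adding a Wishart matrix smooths any bounded function.

\begin{lemma}[Wishart Smoothing]\label{lem:smooth}
Let $p\ge2$, $K\ge1$, $\ell\ge2p+6$ and $N\ge K\ell$ be integers, and let $\Phi:\Sym_p\to[-1,1]$ be Borel. Then $\phi(\bM)=\E_{\bW\sim\wish_p(N)}[\Phi(\bM+\bW)]$ is a $C^K$ function on $\Sym_p$, and
\[
|\partial_{\alpha_1}\cdots\partial_{\alpha_j}\phi|\le(2/\sqrt\ell)^j\qquad\text{for all }0\le j\le K\text{ and all }\alpha_1,\dots,\alpha_j\;.
\]
\end{lemma}

\begin{proof}
Let $w$ be the density of $\wish_p(\ell)$ from Fact~\ref{fct:wishart}. It is $C^1$ on all of $\Sym_p$, because the determinant vanishes on the boundary of the positive definite cone and its exponent exceeds $1$. We claim that
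\begin{equation}\label{eq:w}
\|\partial_\alpha w\|_1\le2/\sqrt\ell\qquad\text{for every }\alpha\;.
\end{equation}

Fix all entries of $\bG$ except $t=\bG_{(p,p)}$, and let $\bG'$ be its leading $(p-1)\times(p-1)$ block. If $\bG'$ is not positive definite, then $w(\bG)=0$ for all $t$. Otherwise $\det\bG=(t-t_0)\det\bG'$ for some $t_0$, and $\bG$ is positive definite exactly when $t>t_0$. So $t\mapsto w(\bG)$ is a multiple of $g(t-t_0)$, where $g$ is the density of $\xi\sim\chi^2_r$ and $r=\ell-p+1$. Integrating over $t$ and then over the other entries, and applying Cauchy--Schwarz, we get
\[
\|\partial_{(p,p)}w\|_1=\|g'\|_1=\E\Big|\frac{r-2}{2\xi}-\frac12\Big|\le\Big(\frac{r-2}{4(r-4)}-\frac14\Big)^{1/2}=\frac1{\sqrt{2(r-4)}}\le\frac1{\sqrt\ell}\;.
\]
Conjugation by an orthogonal matrix preserves both $w$ and Lebesgue measure. So the same bound holds for the derivative of $w$ in the direction $\bu\bu^\intercal$, for any unit vector $\bu$. This covers the diagonal coordinates. An off-diagonal coordinate has direction $\be_a\be_b^\intercal+\be_b\be_a^\intercal=\bu_+\bu_+^\intercal-\bu_-\bu_-^\intercal$, where $\bu_\pm=(\be_a\pm\be_b)/\sqrt2$. This proves~\eqref{eq:w}.

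For bounded Borel $\psi$, define the convolution $(S\psi)(\bM)=\int\psi(\bG)\,w(\bG-\bM)\,d\bG$. Then $\|S\psi\|_\infty\le\|\psi\|_\infty$. By~\eqref{eq:w}, the function $S\psi$ is $C^1$, with $\|\partial_\alpha S\psi\|_\infty\le(2/\sqrt\ell)\|\psi\|_\infty$. Moreover, $\partial_\alpha S\psi=S\partial_\alpha\psi$ if $\psi$ is itself $C^1$ with bounded derivatives.

Split $\bW$ into $K$ independent $\wish_p(\ell)$ matrices and an independent remainder $\bW'\sim\wish_p(N-K\ell)$. This gives $\phi=S^K\psi$, where $\psi(\bM)=\E[\Phi(\bM+\bW')]\in[-1,1]$. Each derivative can now be placed on its own factor:
\[
\partial_{\alpha_1}\cdots\partial_{\alpha_j}\phi=(\partial_{\alpha_1}S)\cdots(\partial_{\alpha_j}S)\,S^{K-j}\psi\;.
\]
The right side is continuous and bounded by $(2/\sqrt\ell)^j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:tail}}

\begin{proof}
The two expectations differ by at most $2$, so we may assume that $\nu<2$ and $\delta<1$. The latter forces $n\ge2m$, $n\ge p$ and $\ln n\ge4$. Set
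\[
B^2=\frac{m+d}{\sqrt\delta}\;,\qquad K=\lceil pd\ln n\rceil\;,\qquad\ell=\Big\lfloor\frac{n-m}K\Big\rfloor\;.
\]
We have $B^2\ge3$ and $(n-m)/K\ge n/(4pd\ln n)=8p^2B^4$, so $\ell\ge4p^2B^4$. In particular, $\ell\ge2p+6$ and $2/\sqrt\ell\le1/(pB^2)$.

Let $\sigma$ be the measure given by Lemma~\ref{lem:trunc}; our choice of $B$ makes $\eta=6\delta^{d/4}$. Put $\Delta(\bV)=\int F_\bV\,d\sigma$. By Lemma~\ref{lem:trunc}(a),
\begin{equation}\label{eq:reduce}
\big|\E_{\p^A_\bV}[f]-\E_{\gaus_n}[f]\big|\le|\Delta(\bV)|+\eta+\nu\;.
\end{equation}
By Fubini's theorem and Lemma~\ref{lem:gram},
\[
\E_\bV[\Delta(\bV)^p]=\int\phi(\bY^\intercal\bY)\,d\sigma^{\otimes p}(\bY)\;,\qquad\text{where }\ \phi(\bM)=\E_{\bW\sim\wish_p(n-m)}[\Phi(\bM+\bW)]\;.
\]
By Lemma~\ref{lem:smooth}, the partial derivatives of $\phi$ of order $j\le K$ are bounded by $(pB^2)^{-j}$.

On the support of $\sigma^{\otimes p}$, the entries of $\bM=\bY^\intercal\bY$ are at most $B^2$ in absolute value. For such $\bM$, Taylor's theorem gives
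\[
\phi(\bM)=\sum_{j=0}^{K-1}\frac1{j!}\sum_{\alpha_1,\dots,\alpha_j}\partial_{\alpha_1}\cdots\partial_{\alpha_j}\phi(0)\;\bM_{\alpha_1}\cdots\bM_{\alpha_j}+\mathrm{Rem}(\bM)\;,
\]
where
\[
|\mathrm{Rem}(\bM)|\le\frac{p^{2K}(pB^2)^{-K}B^{2K}}{K!}=\frac{p^K}{K!}\le\Big(\frac{ep}K\Big)^K\le e^{-K}\le n^{-pd}\le(\eta/6)^p\;.
\]
Here we used $K\ge8p\ge e^2p$ and $\delta\ge1/n$.

We integrate this expansion against $\sigma^{\otimes p}$. Since $|\sigma|(\R^m)\le6$, the remainder contributes at most $\eta^p$. The $j$-th inner sum has at most $p^{2j}$ terms, and Lemma~\ref{lem:trunc}(b) applies to each product $\bM_{\alpha_1}\cdots\bM_{\alpha_j}$. Therefore
\[
\E_\bV[\Delta(\bV)^p]\le\sum_{j=0}^{K-1}\frac{p^{2j}(pB^2)^{-j}B^{2j}}{j!}\,\eta^p+\eta^p\le(e^p+1)\,\eta^p\le(3\eta)^p\;.
\]
As $p$ is even, Markov's inequality shows that $|\Delta(\bV)|<6\eta$ except with probability at most $2^{-p}$. On this event, the right side of~\eqref{eq:reduce} is less than $7\eta+\nu=42\,\delta^{d/4}+\nu$.
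\end{proof}

\end{document}
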